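# Poisson regression with systematic errors of unknown distribution: when the counts can be treated as Gaussian data

Claude

*Autonomous unpublished manuscript*

## Abstract

Systematic errors in count data are usually specified by a fractional level $f$, with no information on their distribution. This paper determines when such data can be converted into Gaussian data whose statistical and systematic variances add in quadrature. The errors are assumed independent, with zero mean and a bounded standardized moment of order $p\ge2$. Their distributions are otherwise unknown and may differ among the $N$ bins. The total fractional noise per bin is assumed bounded above and below.

We construct one randomization of the counts that works for all such distributions. It applies to any model that is approximated at the rate $K^{-\beta}$, $\beta>1/2$, by nested linear models of leverage $O(K/N)$. Its total variation error is at most of order
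$$\Xi=\sqrt N\,\big(f^{2p}/N^{p-1}\big)^{\beta/(2\beta+p-1)},$$
plus a negative power of $N$. For models of Hölder smoothness $s>k/2$ on a regular $k$-dimensional grid, where $\beta=s/k$, we prove a matching lower bound. For these models the conversion is possible if and only if $\Xi\to0$. At a fixed $f>0$, bounded kurtosis suffices exactly when $s>3k/4$, and the mean and variance alone never suffice.

*Keywords:* Astrostatistics; Regression; Poisson distribution; Hypothesis tests; Measurement error model

## 1. Introduction: Systematic Errors of Unknown Distribution

A calibration report may say that an instrument is accurate to 2%, but it rarely gives the distribution of the error. The analyst typically adds the corresponding variance to the statistical one and then uses Gaussian methods.

Bonamente, Chen & Zimmerman (2024, hereafter BCZ) gave this situation a model for count data (see also Bonamente 2023, 2026). They replace each Poisson mean with an independent random variable $M_i$ of prescribed mean and variance. They approximate the effect on the Cash (1979) statistic, find that the shape of $M_i$ enters through its kurtosis, and conclude that this shape matters little when $f$ is small.

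That conclusion concerns the null distribution of one statistic. An analysis also involves the power of tests, nested components, searches for features and confidence bands. We therefore ask whether the shape can be ignored for all of these purposes at once. Specifically, can the counts be transformed, without knowledge of the distributions of the $M_i$, into data that no test can distinguish from Gaussian measurements of the same model? The transformation must also respect the quadrature variance, so it cannot hide the problem by inflating the errors.

For independent errors, and under the conditions of Sec. 2, the answer is governed by the number $\Xi$. Theorem 1 gives the transformation for a general class of models, with no restriction on the number of predictors. Theorem 2 shows that, for Hölder models, no transformation improves on the order $\Xi$.

Sec. 2 describes the model and earlier work, and Sec. 3 the transformation. Sec. 4 states the results and proves the upper bound, and Sec. 5 proves the lower bound. Sec. 6 treats hypothesis testing and Sec. 7 concludes. Two calculations are placed in appendices.

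## 2. The Poisson regression with systematic errors

### 2.1 The data model

For $i=1,\dots,N$, the pairs $(y_i,M_i)$ are independent, with
$$y_i\mid M_i\sim\mathrm{Poisson}(M_i),\qquad M_i=T\lambda_i(1+f\xi_i)\ge0. \tag{1}$$
The exposure $T$ and the systematic level $f$ are known, and may depend on $N$. The vector of rates $\lambda$ is unknown. Fix $p\ge2$, $\kappa>1$ and $L>1$.

**Assumption A1.** The errors satisfy $\mathrm E\xi_i=0$, $\mathrm E\xi_i^2=1$ and $\mathrm E|\xi_i|^p\le\kappa$. Moreover,
$$1/L\le\lambda_i\le L,\qquad T\ge1,\qquad 0\le f\le1,\qquad 1/T+f^2\ge1/L .$$

The distribution of $\xi_i$ may depend on $i$, $N$ and $\lambda$, and it need not have a density. The case $p=2$ prescribes only the mean and variance, as in the definition of $M_i$ by BCZ. The case $p=4$ adds a bound on the kurtosis. The last inequality allows any $f$ at bounded exposure, and any exposure at fixed $f>0$.

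The observed rate $Y_i=y_i/T$ has mean $\lambda_i$ and variance $V(\lambda_i)$, where $V(\lambda)=\lambda/T+f^2\lambda^2$. The variance-stabilizing function (Anscombe 1948) is
$$\Gamma(\lambda)=\frac2f\,\mathrm{arsinh}\big(f\sqrt{T\lambda}\big),\qquad \Gamma'=V^{-1/2},$$
with $\Gamma=2\sqrt{T\lambda}$ when $f=0$. On $[1/(2L),2L]$, $\Gamma'$ is bounded above and below and each higher derivative is bounded, uniformly in $T$ and $f$.

Put $g_i=\Gamma(\lambda_i)$, and let $Q_\lambda$ be the distribution of the independent measurements
$$Z_i\sim N(g_i,1),\qquad i=1,\dots,N. \tag{2}$$
This is the Gaussian regression with variances added in quadrature, written on the scale where every error bar equals one.

### 2.2 Models for the mean

**Assumption A2.** There are known nested subspaces $\mathcal V_K\subset\mathbb R^N$, for $K=1,2,4,\ldots\le N$, and an exponent $\beta>1/2$. The least-squares projections $H_K$ onto these subspaces satisfy, for every $\lambda$ in the model,
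$$(H_K)_{ii}\le\frac{LK}N,\qquad \|\lambda-H_K\lambda\|_\infty+\|g-H_Kg\|_\infty\le LK^{-\beta}. \tag{3}$$

The first condition prevents any one bin from having excessive leverage. The model may be nonlinear, and the bins need no ordering or geometry.

The main example is the **Hölder model**. The bins form a regular grid of $N$ points in $[0,1]^k$. The rates are the values of any function with $\|\lambda\|_{C^s}\le L$ and $\lambda\ge1/L$, where $s>k/2$.

This model satisfies A2 with $\beta=s/k$ and a larger $L$. Take for $\mathcal V_K$ the piecewise polynomials of degree at most $\lceil s\rceil$ on the finest dyadic partition with at most $K$ cubes. On the grid points of a cube, the maximum modulus of such a polynomial is bounded by a constant times its root mean square. This gives the leverage bound, and it shows that $H_K$ is bounded in the supremum norm. Taylor's theorem for $\lambda$ and $\Gamma\circ\lambda$ gives the rest of (3).

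### 2.3 Review of Gaussian approximations for regression data

The accuracy of the best conversion is the Le Cam deficiency
$$\delta_N=\inf_{\mathcal K}\ \sup\ \|\mathcal KP-Q_\lambda\|_{\rm TV}. \tag{4}$$
Here $P$ is the distribution of the counts, $\mathcal K$ is a randomized transformation, and $\|\cdot\|_{\rm TV}$ is the largest difference in the probability of an event. The supremum is over all $\lambda$ in the model and all error distributions allowed by A1.

Quasi-likelihood theory (Gourieroux, Monfort & Trognon 1984) permits an unknown error distribution, but it concerns estimators of finitely many parameters. Approximations of entire nonparametric experiments began with Brown & Low (1996) and Nussbaum (1996). Reiß (2008) treated Gaussian regression with several predictors, and Brown et al. (2004) gave explicit transformations for Poisson processes.

The closest results are those of Grama & Nussbaum (1998, 2002) and Cai & Zhou (2009), both for a scalar predictor. Grama and Nussbaum prove equivalence with Gaussian data for $s>1/2$ when the observations belong to a *known* regular family. Their 1998 paper leaves open whether a constructive recipe exists. Cai and Zhou use medians of bins for $s>3/4$. They require a common symmetric error density, whose value at zero sets the Gaussian noise level. To our knowledge, the published results do not determine (4) under moment conditions alone.

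Several ingredients of our method are borrowed:

- The exchange of two half-samples is from Nussbaum (1996).
- The coarse-to-fine quantile maps are in the spirit of Rosenblatt (1952) and Komlós, Major & Tusnády (1975).
- Linear tilts that preserve a measure on average occur in stochastic localization (Chen & Eldan 2022). A walk with discrete steps and a Gaussian invariant distribution was built by Liu, Sah & Sawhney (2022).
- The use of rare outliers to hide a change of mean goes back to Bahadur & Savage (1956); see also Devroye et al. (2016).

## 3. A randomization of the counts

The method starts with artificial Gaussian noise and lets each measurement displace it slightly. An input of zero mean leaves the distribution of the noise unchanged, whatever its shape. An input of nonzero mean transfers that mean to the noise.

Below, $C$ and $c$ are positive constants that may change from line to line. They depend only on $p,\kappa,L,\beta$, and also on $s,k$ in the Hölder model. We take $N$ large throughout.

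We use the inner product $\langle a,b\rangle=N^{-1}\sum_i a_ib_i$ and its norm $\|\cdot\|$. The Gaussian distribution with mean $\zeta$ and identity covariance for this inner product is written $\mathcal N_\zeta$. Its coordinates have variance $N$. The standard normal density and distribution function are $\phi$ and $\Phi$.

### 3.1 The elementary move

Fix a smooth function $0\le\omega_0\le1$ that equals one on $[-1,1]$ and zero outside $[-2,2]$. For a direction $u$ and a window $A>0$, put
$$\sigma=\|u\|,\qquad \omega(a)=\omega_0(a/A),\qquad G(a)=a\,\omega(a)-\sigma^2\omega'(a).$$
Let the input $x$ satisfy $|x|\sup|G|<1$. The function
$$F_x(a)=\Phi(a/\sigma)-x\sigma\phi(a/\sigma)\omega(a)$$
is a distribution function, with density $1+xG(a)$ relative to $N(0,\sigma^2)$.

The move replaces $z$ by $z^+=z+du$, where the number $d$ is determined by $F_x(\langle u,z^+\rangle)=\Phi(\langle u,z\rangle/\sigma)$. If $u=0$, nothing is moved. The move is a bijection, and it takes $\mathcal N_0$ to the distribution with density $1+xG(\langle u,\cdot\rangle)$ relative to $\mathcal N_0$. In terms of the *new* value $a=\langle u,z^+\rangle$, its equation reads
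$$\int_0^d e^{\varrho a-\varrho^2\sigma^2/2}\,\mathrm d\varrho=x\,\omega(a). \tag{5}$$

### 3.2 Choice of scales

Define
$$K_*=\big(N^{p-1}/f^{2p}\big)^{1/(2\beta+p-1)},\qquad \Xi=\sqrt N\,K_*^{-\beta}, \tag{6}$$
with $\Xi=0$ when $f=0$. The construction is needed only for $\Xi\le1$. Since $\beta>1/2$, we can fix $\epsilon>0$ such that
$$\frac{1-2\epsilon}{2\beta+1}>\frac{1+2\epsilon}{4\beta},\qquad\text{and we set}\qquad \gamma=\frac12-\frac{1-2\epsilon}{2\beta+1}>0. \tag{7}$$

Let $K_0$ be a power of two within a factor of two of $(N/\log^2N)^{1/(2\beta+1)}$. Let $\bar K$ be the smallest power of two with $\sqrt N\bar K^{-\beta}\le\max(\Xi,N^{-\epsilon})$. Then
$$N^{1/(2\beta)}\le\bar K\le2\min\big(K_*,\,N^{(1+2\epsilon)/(2\beta)}\big). \tag{8}$$
The *levels* are the integers $\ell\ge0$ with $K_\ell=2^\ell K_0\le\bar K$. Write
$$r_\ell=K_\ell^{-\beta},\qquad \bar r=\bar K^{-\beta},\qquad D_\ell=\bar K/K_\ell .$$

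Let $\Pi_0=H_{K_0}$, and $\Pi_\ell=H_{K_\ell}-H_{K_{\ell-1}}$ for $\ell\ge1$. Let $\psi_{\ell i}$ be $N$ times the $i$-th column of $\Pi_\ell$. Then $\langle\psi_{\ell i},v\rangle=(\Pi_\ell v)_i$ and $\|\psi_{\ell i}\|^2\le LK_\ell$.

### 3.3 One pass through the data

A pass uses a set $S$ of $n$ bins, $N/3\le n\le2N/3$, and a pilot estimate $\hat g\in\mathcal V_{K_0}$. Let $\hat\lambda_i$ be the point of $[1/(2L),2L]$ whose image under $\Gamma$ is nearest to $\hat g_i$. Form the residuals $X_i=(Y_i-\hat\lambda_i)/\sqrt{V(\hat\lambda_i)}$, and define
$$t_\ell=\lceil nD_\ell^{-\beta-1/2}\rceil,\qquad \tau_t=c_0\sqrt{n/\bar K}\,(t/n)^\gamma ,$$
where $c_0$ is a small constant. Level $\ell$ is *active* at step $t$ if $t\ge t_\ell$.

Draw $z\sim\mathcal N_0$ and arrange $S$ in uniformly random order. At step $t=0,\dots,n-1$, take the next bin $i$ and let $x$ be $X_i$ clipped to $[-\tau_t,\tau_t]$. For each active level, in increasing order, apply the elementary move with direction, window and input
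$$u_\ell=\frac{\psi_{\ell i}}{\sqrt t},\qquad A_\ell=D_\ell^{\epsilon}w_\ell,\qquad x_\ell=\frac{x}{1+x\sum_{l<\ell}G_l(a_l)}. \tag{9}$$
Here $w_\ell=\sqrt{K_\ell/t}$, and $a_l$ is the value of $\langle u_l,z\rangle$ after the move at level $l$. The output of the pass is $\sqrt n\,\hat g+z$.

We record some consequences of these choices. By (7) and (8), $\tau_1\ge N^c$ and $D_0\ge N^c$. An active level has $D_\ell\ge(n/t)^{2/(2\beta+1)}$, and therefore
$$\tau_tA_\ell\le c_0,\qquad \sum_{l\le\ell}A_l\le CA_\ell,\qquad r_0\le Cw_0\log N\le N^{-c}A_0. \tag{10}$$
In particular $K_\ell\le t$ at active levels, so $t_\ell\le2nD_\ell^{-\beta-1/2}$. Since $\sup|G_\ell|\le CA_\ell$, a small $c_0$ ensures that $|x|\sum_\ell\sup|G_\ell|\le1/4$. All moves are thus well defined.

### 3.4 The complete procedure

1. Assign the bins to $S_1$ or $S_2$ by fair coin tosses, and call the sizes $n_1,n_2$. If either is below $N/3$, return zero.
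2. Compute $\tilde\lambda=2H_{K_0}\big(1_{S_2}\min(Y,\sqrt{N/K_0})\big)$ and clip its coordinates to $[1/L,L]$. Let $\hat g$ be a nearest point of $\mathcal V_{K_0}$ to $\Gamma(\tilde\lambda)$ in the supremum norm.
3. Run a pass on $S_1$ with this pilot, obtaining $W_1$.
4. Run a pass on $S_2$ with the pilot $H_{K_0}W_1/\sqrt{n_1}$, obtaining $W_2$.
5. Return $Z=(\sqrt{n_1}\,W_1+\sqrt{n_2}\,W_2)/N$.

No step uses or estimates the distributions of the $\xi_i$.

## 4. The distribution of the randomized data

### 4.1 Main results

**Theorem 1.** *Assume A1 and A2, and let $\Xi\le1$. For every $\lambda$ in the model and all allowed error distributions, the output of Sec. 3.4 satisfies*
$$\|\mathrm{Law}(Z)-Q_\lambda\|_{\rm TV}\le C(\Xi+N^{-c}).$$
*This remains true if $\mathrm E\xi_i^2=1$ is weakened to $|\mathrm E\xi_i^2-1|\le LN^{-1/4}$.*

**Theorem 2.** *For the Hölder model with $s>k/2$, under A1,*
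$$\delta_N\ge c\min(1,\Xi)-CN^{-c}.$$
*Moreover, $\delta_N\to1$ whenever $\Xi\to\infty$.*

**Corollary.** *For the Hölder model with $s>k/2$, under A1,*
$$\delta_N\to0\quad\Longleftrightarrow\quad f^{2p}\,N^{(p-1)k/(2s)-(p-2)}\to0. \tag{11}$$
*For fixed $f>0$ this holds exactly when $p>2$ and*
$$\frac sk>\frac{p-1}{2(p-2)}.$$

The corollary follows because the expression in (11) equals $\Xi^{(2\beta+p-1)/\beta}$. Three cases are listed below, all for $s>k/2$.

| Information on the errors | Condition for $\delta_N\to0$ |
|---|---|
| Mean and variance only | $f^4N^{k/(2s)}\to0$ |
| Bounded third absolute moment, fixed $f>0$ | $s>k$ |
| Bounded kurtosis, fixed $f>0$ | $s>3k/4$ |

The rest of this section proves Theorem 1.

### 4.2 The pilot and the division of the bins

Call a pilot *accurate* if $\|\hat g-g\|_\infty\le Cr_0$. Put $h=g-\hat g$ and $h_\ell=\Pi_\ell h$. For an accurate pilot, A2 gives $\|h_\ell\|_\infty\le Cr_\ell$.

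For a set $U$ of bins, define the sampled projection
$$\Pi_\ell^Uv=\frac1{|U|}\sum_{i\in U}v_i\psi_{\ell i}.$$
Call $S$ *balanced* if $N/3\le|S|\le2N/3$ and, for all levels $\ell$ and all $v\in\mathcal V_{K_\ell}$,
$$\big\|(\Pi_\ell^S-\Pi_\ell)(g-H_{K_\ell}g+v)\big\|\le C\sqrt{K_\ell/N}\,(r_\ell+\|v\|)\log N. \tag{12}$$
Finally, put $\pi_t=f^p\tau_t^{1-p}+N^{-1}$. The following lemma is proved in Appendix A.

**Lemma 1.**

*(a) $\sum_{t=1}^nt^{-1/2}\pi_t\le C(\Xi+N^{-c})$, and $\pi_t\le Ct^{-1/2}$.*

*(b) For a fixed accurate pilot, the clipped residual $x$ of bin $i$ at step $t$ satisfies*
$$|\mathrm Ex-h_i|\le C(\pi_t+r_0^2),\qquad |\mathrm Ex^2-1|\le C(N^{-1/4}+\tau_t\pi_t),$$
$$\mathrm Ex^2\le C,\qquad \mathrm E|x|^3\le C(1+\tau_t^2\pi_t).$$

*(c) With probability at least $1-C/N$, both $S_1$ and $S_2$ are balanced and the first pilot is accurate.*

### 4.3 The effect of one measurement

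Fix a balanced $S$ and an accurate pilot. We compare the state after $t$ steps with $\mathcal N_{\zeta(t)}$, where
$$\zeta(t)=\sum_\ell\frac{(t-t_\ell)_+}{\sqrt t}\,h_\ell,\qquad \zeta(0)=0 .$$

Suppose that the state before step $t$ has exactly this distribution, and that bin $i$ is used. For active $\ell$, put
$$b_\ell=\langle\zeta(t),u_\ell\rangle=(1-t_\ell/t)(h_\ell)_i .$$
By (9), the density factors of the successive moves telescope:
$$\prod_{l\le\ell}\big(1+x_lG_l(a_l)\big)=1+x\sum_{l\le\ell}G_l(a_l).$$
The old state is $z^+-\sum_ld_lu_l$, and the density of $\mathcal N_\zeta$ relative to $\mathcal N_0$ is proportional to $e^{\langle\zeta,z\rangle}$. Hence the new components at levels $0,\dots,\ell$ have joint density
$$R_{\ell i}=\mathrm E_x\Big[\Big(1+x\sum_{l\le\ell}G_l(a_l)\Big)\exp\Big(-\sum_{l\le\ell}b_ld_l\Big)\Big] \tag{13}$$
relative to their distribution under $\mathcal N_{\zeta(t)}$. Here $d_l$ is the function of $x,a_0,\dots,a_l$ given by (5) with input $x_l$.

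Finer levels do not affect coarser ones. Thus $R_{\ell i}$ is the conditional expectation under $\mathcal N_{\zeta(t)}$, given levels $0,\dots,\ell$, of the density $R_i$ of the whole new state.

Define
$$q_\ell=h-\sum_{l<\ell}\Big(1-\frac{t_l}t\Big)h_l-\frac12\Big(1-\frac{t_\ell}t\Big)h_\ell .$$
We have $h-H_{K_\ell}h=g-H_{K_\ell}g$. Also $\sum_{l\le\ell}t_lr_l\le Ct_\ell r_\ell$, because $t_lr_l$ is of order $n\bar rD_l^{-1/2}$. It follows that
$$\|q_\ell\|_\infty\le Cr_\ell,\qquad q_\ell\in g-H_{K_\ell}g+\mathcal V_{K_\ell},\qquad \Pi_\ell q_\ell=\frac12\Big(1+\frac{t_\ell}t\Big)h_\ell. \tag{14}$$

The next lemma is proved in Appendix B. In it, $\|\cdot\|_2$ is the norm of $L^2(\mathcal N_{\zeta(t)})$.

**Lemma 2.** *Let $v_i=\mathrm Ex-h_i$. At each active level,*
$$\frac{\partial R_{\ell i}}{\partial a_\ell}=(q_\ell)_i+v_i+e_{\ell i},\qquad\text{where}\qquad \sum_{\ell\ \rm active}\max_{i\in S}\|e_{\ell i}\|_2\le C\big(\bar r+\pi_t+N^{-c}t^{-1/2}\big).$$

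### 4.4 Averaging over the order of the bins

Adding the errors of individual bins would give too large a bound. The random order lets us average their densities before taking a norm.

Let $\nu_U$ be the distribution of the state given that the bins used so far form the set $U$. Let $\mathcal K_{ti}$ be the transition at step $t$ using bin $i$. Given $U$, the last bin is uniform in $U$, and its measurement is independent of the preceding state. So, for $|U|=t+1$,
$$\nu_U=\frac1{|U|}\sum_{i\in U}\mathcal K_{ti}\,\nu_{U\setminus\{i\}} .$$
Let $E_t$ be the mean of $\|\nu_U-\mathcal N_{\zeta(t)}\|_{\rm TV}$ over subsets of $S$ of size $t$. Then $E_0=0$, and since transitions contract total variation,
$$E_{t+1}\le E_t+\mathrm E_U\Big\|\frac1{|U|}\sum_{i\in U}\mathcal K_{ti}\,\mathcal N_{\zeta(t)}-\mathcal N_{\zeta(t+1)}\Big\|_{\rm TV}. \tag{15}$$
Steps with no active level contribute nothing. For the other steps, sums over $\ell$ below run over active levels.

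By (14), $\zeta(t+1)-\zeta(t)$ equals $t^{-1/2}\sum_\ell\Pi_\ell q_\ell$ up to a vector of norm $Cr_0t^{-3/2}$. The density of a Gaussian shift by a vector $\Delta$, with $\|\Delta\|\le1$, differs from its linearization by at most $\|\Delta\|^2$ in $L^2$. The last term of (15) is therefore at most $\mathrm E_U\|\Psi\|_2+Cr_0/t$, where
$$\Psi(z)=\frac1{|U|}\sum_{i\in U}R_i(z)-1-t^{-1/2}\sum_\ell\langle\Pi_\ell q_\ell,\,z-\zeta(t)\rangle .$$

The function $\Psi$ has mean zero. Let $\Psi_\ell$ be its conditional expectation given levels $0,\dots,\ell$, and let $\nabla_\ell$ be the gradient within level $\ell$. The increments of $\Psi_\ell$ are orthogonal. Applying the Gaussian Poincaré inequality, $\mathrm{Var}\,F\le\mathrm E\|\nabla F\|^2$, to each increment gives
$$\|\Psi\|_2^2\le\sum_\ell\mathrm E_z\|\nabla_\ell\Psi_\ell\|^2 . \tag{16}$$
By Lemma 2,
$$\sqrt t\,\nabla_\ell\Psi_\ell=(\Pi_\ell^U-\Pi_\ell)q_\ell+\Pi_\ell^Uv+\Pi_\ell^Ue_\ell . \tag{17}$$

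For a fixed vector $\chi$, write $\|\chi\|_S^2=n^{-1}\sum_{i\in S}\chi_i^2$. The variance formula for sampling without replacement, and the identity $\Pi_\ell^S\chi=(N/n)\Pi_\ell(1_S\chi)$, give
$$\mathrm E_U\|(\Pi_\ell^U-\Pi_\ell^S)\chi\|^2\le Lw_\ell^2\|\chi\|_S^2,\qquad \sum_\ell\|\Pi_\ell^S\chi\|^2\le3\|\chi\|_S^2 . \tag{18}$$
Also $\sum_\ell w_\ell^2\le2$. We now bound the three terms of (17) in the norm $(\mathrm E_U\mathrm E_z\sum_\ell\|\cdot\|^2)^{1/2}$.

- By (12), (14) and (18), the first is at most $C\sum_\ell w_\ell r_\ell\log N\le CK_0^{1/2-\beta}t^{-1/2}\log N$.
- The vector $v$ is the same at every level. By (18) and Lemma 1(b), the second is at most $C(\pi_t+r_0^2)$.
- For each fixed $z$, the vector $e_\ell$ does not depend on $U$. By (18), the third is at most $C\sum_\ell\max_i\|e_{\ell i}\|_2$.

Since $\beta>1/2$, we have $r_0^2\le N^{-1/2-c}$. Lemma 2 and (15) then give
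$$E_{t+1}-E_t\le Ct^{-1/2}(\bar r+\pi_t)+CN^{-c}/t .$$
Summing with Lemma 1(a) yields $E_n\le C(\Xi+N^{-c})$. The final mean satisfies
$$\|\zeta(n)-\sqrt n\,h\|\le C\sqrt n\,\bar r+\frac C{\sqrt n}\sum_{\text{all }\ell}t_\ell r_\ell\le C\sqrt N\,\bar r\le C(\Xi+N^{-c}).$$
Thus the output of the pass is within $C(\Xi+N^{-c})$ of $\mathcal N_{\sqrt n g}$ in total variation.

### 4.5 Combination of the two passes

Condition on the division of the bins and on the counts in $S_2$. The counts in $S_1$ keep their original distribution, so Sec. 4.4 and Lemma 1(c) apply. At a total variation cost of $C(\Xi+N^{-c})$, we may replace $W_1$ by a draw from $\mathcal N_{\sqrt{n_1}g}$ that is independent of the counts in $S_2$, given the division.

After this replacement, each coordinate of the second pilot is normal, with bias at most $Cr_0$ and variance at most $CK_0/N$. That pilot is therefore accurate with probability at least $1-C/N$. Conditioning on $W_1$ and using Sec. 4.4 again, we may replace $W_2$ by an independent draw from $\mathcal N_{\sqrt{n_2}g}$.

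The coordinates of $Z$ are then independent and normal, with means $g_i$ and variance $(n_1+n_2)N/N^2=1$. This proves Theorem 1. ∎

## 5. Errors that cannot be treated as Gaussian

This section proves Theorem 2. We construct errors for which a small feature of the model changes only the rare outliers. We may assume $\Xi\ge N^{-\epsilon}$, since otherwise the bound is trivial.

### 5.1 A family of models

Put $\vartheta=\min(c_2\Xi,\log N)$ and $\alpha=\vartheta/\sqrt N$, with a small constant $c_2$ chosen below. Place $B\asymp N/b$ disjoint congruent cubes on the grid, each containing $b\asymp N\alpha^{1/\beta}$ bins. Both $b$ and $B$ exceed $N^c$.

On cube $j$ put a rescaled copy $\varphi_j$ of a fixed smooth bump with values in $[0,1]$, and let
$$\lambda=1+\alpha+\alpha\sum_{j=1}^B\eta_j\varphi_j,\qquad \eta_j\in\{0,1\}.$$
The Hölder norm of the sum over cubes, including its factor $\alpha$, is at most $C\alpha(N/b)^\beta$. All these functions therefore belong to the model if the constant in the choice of $b$ is large enough.

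By (6),
$$b^{p-1}\alpha^2f^{-2p}\asymp(\vartheta/\Xi)^{(2\beta+p-1)/\beta}. \tag{19}$$
In particular, $\rho=\alpha/f$ satisfies $\rho^2\le Cb^{1-p}\to0$.

### 5.2 Choice of the distribution of $M_i$

For a small constant $c_1$, put $v=c_1\rho^{(p-2)/(p-1)}$ and $q=4\rho^2/v$. Since $\rho/v\to0$, we have $q\le v$. Define
$$\rho_i=(\lambda_i-1)/f\in[\rho,2\rho],\qquad v_i=v+\lambda_i^2-1+\rho_i^2\in[v,2v].$$
Let $M_i=T(1+fJ_i)$, where
$$J_i=\begin{cases}\pm\sqrt{(1-v)/(1-q)}&\text{with probability }(1-q)/2\text{ each},\\ v_i/\rho_i&\text{with probability }\rho_i^2/v_i,\\ 0&\text{with probability }q-\rho_i^2/v_i.\end{cases}$$
These probabilities are nonnegative, and $M_i\ge0$.

We have $\mathrm EJ_i=\rho_i$ and $\mathrm{Var}\,J_i=\lambda_i^2$. Thus (1) holds with $\xi_i=(J_i-\rho_i)/\lambda_i$, which has mean zero and variance one. Moreover,
$$\mathrm E|J_i|^p\le1+2\rho(2v/\rho)^{p-1}=1+2^pc_1^{p-1}.$$
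A small $c_1$ therefore gives $\mathrm E|\xi_i|^p\le\kappa$, and A1 holds.

The first line of the distribution has mass $1-q$ and does not depend on $\lambda_i$. Changing $\eta_j$ therefore changes the distribution of the counts in cube $j$ by at most $bq$ in total variation.

### 5.3 Comparison with Gaussian data

Let the $\eta_j$ be independent fair bits, and consider the task of guessing them.

In the Gaussian model (2), the two possible mean vectors in a cube are at Euclidean distance $d\asymp\alpha\sqrt b\to0$. Choosing the nearer one guesses each bit correctly, independently, with probability $\Phi(d/2)\ge1/2+d/6$.

For the counts, the best guess of a bit is correct with probability at most $(1+bq)/2$. The quantity $(bq/d)^{2(p-1)}$ has the order of the left side of (19). A small $c_2$ thus makes this probability at most $1/2+d/12$.

Given the counts, the bits are independent, and the rule that picks the more probable value of each bit maximizes every conditional probability of success. The number of successes of any randomized rule is therefore stochastically at most that of this rule. That number is in turn stochastically at most $\mathrm{Binomial}(B,1/2+d/12)$.

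Now apply the Gaussian rule to the output of any transformation of the counts. Consider the event that more than $B(1/2+d/8)$ guesses are correct. The Berry–Esseen bound for the two binomial distributions gives
$$\delta_N\ge2\Phi\big(d\sqrt B/12\big)-1-CB^{-1/2}.$$
Since $d\sqrt B\asymp\vartheta$, both assertions of Theorem 2 follow. ∎

## 6. Methods of hypothesis testing

### 6.1 Testing with a known level of systematic errors

Under the conditions of Theorem 1, every statistic computed from $Z$ has its Gaussian-theory distribution up to an error $C(\Xi+N^{-c})$. This holds under the null hypothesis and under any alternative that satisfies A1 and A2. It also holds jointly for any number of statistics.

For example, suppose the null hypothesis places $g$ in an $m$-dimensional subspace, contained in a $K$-dimensional one. If $H$ and $H'$ are the respective projections, then
$$\sum_i\big((H'-H)Z\big)_i^2$$
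has, within this error, a $\chi^2(K-m)$ distribution with noncentrality $\sum_i((H'-H)g)_i^2$. No kurtosis correction is needed. Nonlinear fits, searches for features and confidence bands likewise inherit whatever properties they have for Gaussian data.

For any loss in $[0,1]$ that depends on the decision and on $\lambda$, the minimax risk from the counts is thus at most the Gaussian minimax risk plus $C(\Xi+N^{-c})$.

For a scalar predictor there is a converse. Let $T$ and $f>0$ be fixed, and let $\kappa$ be large enough to admit gamma-distributed $M_i$. Such errors give negative binomial counts, which form a one-parameter exponential family. Grama & Nussbaum (1998), together with Brown & Low (1996), show that this regression is asymptotically equivalent to (2) on Hölder classes with $s>1/2$. So when (11) holds, the two minimax risks differ by $o(1)$ for all such losses.

### 6.2 Testing with a level estimated from the data

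BCZ also estimate $f$ by matching the Cash statistic to its expectation, after which that statistic can no longer test the fit. The present method leaves a test available.

Consider the Hölder model with $p\ge4$, a fixed unknown $f\in(0,1)$, and $\Xi\to0$. The estimate $\tilde\lambda$ of Sec. 3.4 does not use $f$, and its error is $O_P(r_0)$ by Appendix A. Since $\mathrm E(Y_i^2-Y_i/T)=(1+f^2)\lambda_i^2$, Chebyshev's inequality gives
$$\hat f^2:=\frac{\sum_i(Y_i^2-Y_i/T)}{\sum_i\tilde\lambda_i^2}-1=f^2+O_P(N^{-1/2}+r_0)=f^2+o_P(N^{-1/4}).$$

Round $\hat f^2$ to a grid of spacing $N^{-1/4}$ that has an independent uniform offset. With probability tending to one, the result equals the rounded true value $f_*^2$, which does not depend on the data. The last sentence of Theorem 1 applies to the errors $f\xi_i/f_*$, with larger constants. The procedure run with the rounded estimate therefore reproduces (2) up to $o(1)$, with $\Gamma$ computed at that known rounded value.

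## 7. Discussion and Conclusions

For Hölder models under A1, condition (11) says exactly when the counts can replace Gaussian data with variances added in quadrature, whatever the shapes of the systematic errors. When it holds, one explicit transformation serves for every analysis. When it fails, there is a question about the model that Gaussian data answer better than any method based on the counts. This gives a precise range of validity to the view of BCZ that the shape is unimportant for small $f$. In particular, the classical smoothness threshold $1/2$ for a known error family rises to $3/4$ when $f>0$ is fixed and only the kurtosis is bounded.

The results have limits. As in BCZ, the bins are independent, so correlated calibration errors are not covered. Assumption A1 excludes the joint limit $T\to\infty$, $f\to0$. The lower bound is proved for Hölder models, and a particular model satisfying A2 may be easier. The constants have not been optimized and no simulations are reported, so the accuracy for a spectrum of a given size remains to be assessed.

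## Appendix A. Moments, pilot and balance

This appendix proves Lemma 1.

**(a)** If $\gamma(p-1)<1/2$, then (6) and (8) give
$$\sum_{t\le n}t^{-1/2}f^p\tau_t^{1-p}\le C\sqrt Nf^p(\bar K/N)^{(p-1)/2}\le C\Xi .$$
Otherwise the sum is at most $C\tau_1^{1-p}\log N\le CN^{-c}$. The term $N^{-1}$ contributes $O(N^{-1/2})$. Since $\pi_t$ is nonincreasing and $\Xi\le1$, we also have $\sqrt t\,\pi_t\le\sum_{t'\le t}t'^{-1/2}\pi_{t'}\le C$.

**(b)** Taylor's theorem gives $\mathrm EX_i=h_i+O(r_0^2)$. Since $r_0\le N^{-1/4}$, we also have $\mathrm EX_i^2=1+O(N^{-1/4})$. This is the only use of the value of $\mathrm E\xi_i^2$, and the weaker condition of Theorem 1 suffices for it.

Let $\mathcal B=\{f\xi_i>1\}$. Outside $\mathcal B$ we have $M_i/T\le2L$, and so $\mathrm E[e^{Y_i}\mid M_i]\le e^{4L}$. On $\mathcal B$ we have $\mathrm E[(1+Y_i)^p\mid M_i]\le C|f\xi_i|^p$. Therefore
$$\mathrm E\big[e^{c|X_i|}1_{\mathcal B^c}\big]\le C,\qquad \mathrm E\big[(1+|X_i|)^p1_{\mathcal B}\big]\le Cf^p .$$
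For $j=1,2$ it follows that
$$\mathrm E\big[|X_i|^j1_{|X_i|>\tau}\big]\le C(e^{-c\tau}+f^p\tau^{j-p}). \tag{20}$$
Likewise, $\mathrm E\min(|X_i|,\tau)^3\le C(1+f^p\tau^{3-p})$. Since $\tau_t\ge N^c$, the exponential terms are below $N^{-1}$, and (b) follows. The bound (20) also holds for $Y_i$.

**(c)** Write $H=H_{K_0}$. We have $|H_{ij}|\le LK_0/N$ and $\sum_jH_{ij}^2\le LK_0/N$.

Before clipping, $\tilde\lambda_i$ is a sum of independent terms bounded by $C\sqrt{K_0/N}$, with total variance at most $CK_0/N$. By Bernstein's inequality, all its coordinates are within $C\sqrt{K_0/N}\log N\le Cr_0$ of their means, with probability at least $1-C/N$.

The truncation level $\sqrt{N/K_0}$ exceeds $\tau_n$. By (20) and part (a), truncation changes each $\mathrm EY_j$ by at most $CN^{-1/2}$. Since $\sum_j|H_{ij}|\le\sqrt{LK_0}$, the resulting bias is at most $Cr_0$.

Together with A2, this gives $\|\tilde\lambda-\lambda\|_\infty\le Cr_0$. Hence
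$$\|\hat g-g\|_\infty\le2\|\Gamma(\tilde\lambda)-g\|_\infty+\|g-Hg\|_\infty\le Cr_0 .$$

For the balance, let $\Sigma$ be the diagonal matrix of the random signs that define the division. For either half,
$$\Pi_\ell^S=\frac N{2n}\,\Pi_\ell(I\pm\Sigma).$$
Now write $H=H_{K_\ell}$. Hoeffding's inequality gives
$$\Big|\frac N{2n}-1\Big|\le\frac{C\log N}{\sqrt N},\qquad \|H\Sigma(g-Hg)\|_\infty\le C\sqrt{K_\ell/N}\,r_\ell\log N,$$
outside an event of probability $CN^{-2}$.

We also use the following result of Tropp (2012, Theorem 4.1). For fixed symmetric $N\times N$ matrices $B_i$ and independent random signs,
$$\mathrm P\Big(\Big\|\sum_i\pm B_i\Big\|_{\rm op}\ge x\Big)\le2N\exp\Big(-\frac{x^2}{2\|\sum_iB_i^2\|_{\rm op}}\Big).$$
Take $B_i$ to be the outer product of the $i$-th column of $H$ with itself. Then $\|\sum_iB_i^2\|_{\rm op}\le LK_\ell/N$, so $\|H\Sigma H\|_{\rm op}\le C\sqrt{K_\ell/N}\log N$ outside an event of probability $N^{-2}$.

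These three bounds imply (12). A union bound over the $O(\log N)$ levels completes the proof. ∎

## Appendix B. The derivative of the density

This appendix proves Lemma 2. Fix the step $t$, the bin $i$ and an active level $\ell$.

### B.1 Preliminary bounds

Put
$$I_l=1\{|a_l|>A_l\},\qquad s_l=r_0+w_l+\sum_{l'\le l}|a_{l'}| .$$
Under $\mathcal N_{\zeta(t)}$, the variable $a_l$ is normal with mean $b_l$ and variance $\sigma_l^2\le Lw_l^2$. By (10), $|b_l|\le Cr_l\le A_l/2$. Thus
$$\|I_l\|_2\le C\exp(-cD_l^{2\epsilon}),\qquad \|s_l\|_2\le Cw_l\log N. \tag{21}$$

The definition of $G_l$ gives $|G_l(a_l)|\le C\min(|a_l|,A_l)$ and $G_l'(a_l)=1+O(I_l)$.

If $|a_l|\ge2A_l$, then $d_l=0$. Otherwise, by (10), the integrand of (5) lies in $[1/2,2]$ for $|\varrho|\le2|x_l|$. In both cases $|d_l|\le C|x|$. When $I_l=0$, (5) and (9) give $d_l=x(1+O(|x|s_l))$. In all cases, therefore,
$$d_l=x+O\big(|x|I_l+x^2s_l\big). \tag{22}$$
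Finally, $\Theta=\sum_{l\le\ell}b_ld_l$ satisfies $|\Theta|\le Cr_0|x|\le C$.

### B.2 Evaluation of the derivative

In (13), only $G_\ell$ and $d_\ell$ depend on $a_\ell$. Hence
$$\frac{\partial R_{\ell i}}{\partial a_\ell}=G_\ell'\,\mathrm E\big[xe^{-\Theta}\big]-b_\ell\,\mathrm E\Big[\Big(1+x\sum_{l\le\ell}G_l\Big)e^{-\Theta}\,\frac{\partial d_\ell}{\partial a_\ell}\Big]. \tag{23}$$

*First term.* Expanding the exponential and using (22),
$$\mathrm E\big[xe^{-\Theta}\big]=\mathrm Ex-\mathrm Ex^2\sum_{l\le\ell}b_l+O\Big(\sum_{l\le\ell}r_lI_l+\mathrm E|x|^3\sum_{l\le\ell}r_ls_l\Big).$$
The leading part equals
$$(q_\ell)_i-\frac{b_\ell}2+v_i+O\big(r_0|\mathrm Ex^2-1|\big).$$
By (14), multiplication by $G_\ell'$ adds $O((r_\ell+|v_i|)I_\ell)$ and changes the remainders only by a bounded factor.

*Second term.* Differentiating (5), with the level subscript omitted on $d,a,\sigma,\omega$, gives
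$$\frac{\partial d}{\partial a}=e^{-da+d^2\sigma^2/2}\Big(x_\ell\,\omega'(a)-\int_0^d\varrho\,e^{\varrho a-\varrho^2\sigma^2/2}\,\mathrm d\varrho\Big).$$

If $I_\ell=0$, then $\omega'=0$, and this derivative is $-\tfrac12x^2(1+O(|x|s_\ell))$. The second term of (23), including its sign, is then
$$\tfrac12b_\ell\,\mathrm Ex^2+O\big(r_\ell s_\ell\,\mathrm E|x|^3\big).$$

If $I_\ell=1$, the integral contributes $O(r_\ell)$. The part containing $\omega'$ vanishes unless $|a_\ell|\le2A_\ell$. In that range it equals
$$-b_\ell\,\omega'(a_\ell)\,\mathrm E\big[x\,(1+O(|x|A_\ell))\big].$$
This is also $O(r_\ell)$, because $|\omega'|\le C/A_\ell$, while Lemma 1 and (10) give $|\mathrm Ex|\le C(r_0+t^{-1/2})\le CA_\ell$.

### B.3 Summation of the errors

Adding the two terms gives the decomposition of Lemma 2, with
$$|e_{\ell i}|\le C\Big[\sum_{l\le\ell}r_lI_l+|v_i|I_\ell\Big]+C\Big[r_0|\mathrm Ex^2-1|+\mathrm E|x|^3\sum_{l\le\ell}r_ls_l\Big].$$
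All the bounds that follow are uniform in $i$.

In the first bracket, the index $l$ occurs for at most $1+\log_2D_l$ values of $\ell$, and $r_l=\bar rD_l^\beta$. The $D_l$ are distinct powers of two. By (21), the $L^2$ norms of this bracket sum over $\ell$ to at most
$$C\sum_l\big[\bar r\,(1+\log_2D_l)D_l^\beta+\pi_t+r_0^2\big]e^{-cD_l^{2\epsilon}}\le C(\bar r+\pi_t+r_0^2).$$

For the second bracket, $\beta>1/2$ gives $\sum_lr_lw_l\le Cr_0w_0$. By Lemma 1(b) and (21), its $L^2$ norm is at most
$$Cr_0(N^{-1/4}+\tau_t\pi_t)+C(1+\tau_t^2\pi_t)\,r_0w_0\log N .$$
By (10) and $D_0\ge N^c$, both $\tau_tw_0$ and $\tau_tr_0$ are at most $N^{-c}$. Also $\pi_t\le Ct^{-1/2}$, $r_0\le N^{-1/4-c}$ and $r_0w_0=K_0^{1/2-\beta}t^{-1/2}$. The displayed expression and $r_0^2$ are therefore both at most $CN^{-c}t^{-1/2}$. Summing over the $O(\log N)$ levels, and reducing $c$, proves the lemma. ∎
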